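# Covariate tails and minimax Wasserstein risk in random coefficient models with an intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the law of bounded random coefficients, with no smoothness assumed, in a linear model with an intercept and $d-1$ covariates. If the covariate density is of order $(1+\|z\|)^{-\kappa}$, the minimax exponent in sliced $W_2$ distance is $3/\{2(\kappa-d+2)\}$, provided that $\kappa>6$ when $d=2$ and $\kappa>d+10$ when $d\ge3$. This is more than six times the exponent obtained by Lim, Ye and Han. For Gaussian covariates the minimax rate is $(\log n)^{-7/4}$ in every fixed dimension. We also find the exact constant for estimating the law of an individual treatment effect under a light-tailed randomized dose. With a standard normal dose and coefficients in a ball of radius $R$, the minimax $W_1$ risk is asymptotic to $(\pi R/4)(3/\log n)^{3/2}$.

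## 1 Introduction

Let $(X,Y,\beta)$ follow the linear random coefficient model (RCM) with an intercept,
$$Y=\langle\beta,X\rangle,\qquad X=(1,Z),\quad Z\in\mathbb R^{d-1},\quad d\ge2,\tag{1.1}$$
where $\beta$ is independent of $Z$. We observe $n$ independent copies of $(X,Y)$ and wish to recover the law $\mu_\beta$ of $\beta$. Each observation reveals one projection of one coefficient vector. Projections that nearly ignore the intercept occur only when $Z$ is large, so the tail of $Z$ governs the difficulty of the problem.

The nonparametric problem goes back to Beran and Hall (1992) and Beran and Millar (1994). Most known rates concern smooth densities. Hoderlein et al. (2010) need Cauchy-type covariates. Holzmann and Meister (2020) find the pointwise minimax rate for one covariate with polynomial tails. Hohmann and Holzmann (2016) study a planar white noise version, and Gaillac and Gautier (2022) treat bounded covariates. Without smoothness, Cholaquidis (2026) proves a minimax $W_1$ rate of $1/\log n$ for designs that leave a fixed angular gap.

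Lim, Ye and Han (2025), henceforth LYH, proposed a nearest neighbor minimum-distance estimator and analyzed it in the sliced Wasserstein distance $SW_2$. If $\beta$ is bounded and $f_Z(z)\gtrsim(1+\|z\|)^{-\kappa}$, their Proposition 4.1 and Theorem 4.2(ii) bound its risk by a constant times
$$n^{-1/(4\kappa+2d+14)}\log n\quad(d\le5),\qquad n^{-1/(4\kappa+4d+2)}\log n\quad(d\ge6).\tag{1.2}$$
They leave optimality open, and their assumptions exclude Gaussian covariates.

This paper determines how far (1.2) can be improved in the following cases, all with bounded coefficients.

| Covariate density | Range | Minimax $SW_2$ risk |
|---|---|---|
| $\asymp(1+\lVert z\rVert)^{-\kappa}$ | $d=2,\ \kappa\le6$ | $n^{-1/4+o(1)}$ |
| $\asymp(1+\lVert z\rVert)^{-\kappa}$ | $d=2,\ \kappa>6$ | $\asymp n^{-3/(2\kappa)}$ |
| $\asymp(1+\lVert z\rVert)^{-\kappa}$ | $d\ge3,\ \kappa>d+10$ | $n^{-3/\{2(\kappa-d+2)\}}$, within a factor $O((\log n)^{1/8})$ |
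| Gaussian | $d\ge2$ | $\asymp(\log n)^{-7/4}$ |

These come from one theorem, which covers $SW_p$ and a general family of tails. We then turn to the causal RCM considered by LYH. For regular light-tailed doses we obtain the exact asymptotic minimax $W_1$ risk for the treatment effect distribution, in terms of a Legendre transform of the dose tail. We know of no earlier exact minimax constant for this distribution.

Several ingredients are borrowed. Hiding an oscillation of the slope behind a random intercept is the idea of the lower bounds of Holzmann and Meister (2020) and Cholaquidis (2026). Here the intercept must be bounded and matched to the whole tail of $Z$. The estimator adapts the method of Yatracos (1985). Gaillac and Gautier (2022) already interpolate band-limited functions across a gap in RCMs. The arcsine average in our constant is that of Mhaskar and Saff (1985), whose theory Batenkov et al. (2019) applied to a different extrapolation problem.

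**Paper organization.** Section 2 defines the estimator. Section 3 gives the sliced Wasserstein rates, and Section 4 treats treatment effects. The Appendix contains the proofs.

**Notation.** Let $\mathcal P_R$ be the set of probability measures on the closed centered Euclidean ball of radius $R$. For a signed measure $\mu$ and a vector $v$, let $\mu^v$ be its image under $b\mapsto\langle b,v\rangle$. With $\sigma$ the uniform law on $\mathbb S^{d-1}$ and $1\le p<\infty$,
$$SW_p^p(\mu,\nu)=\int W_p^p(\mu^v,\nu^v)\,d\sigma(v).$$
We write $\varphi_\mu(y)=\int e^{iyx}d\mu(x)$ for the Fourier transform of a measure or function, $\operatorname{sinc}x=\sin x/x$, and $\mathbb D=\{1,\frac12,\frac14,\dots\}$. Positive constants $c,C$ never depend on $n$ or $\mu_\beta$.

## 2 Method

By scaling take $\mu_\beta\in\mathcal P_1$. Set
$$V_i=\frac{X_i}{\max(1,\|Z_i\|)},\qquad \tilde Y_i=\frac{Y_i}{\max(1,\|Z_i\|)}=\langle\beta_i,V_i\rangle .$$
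When $\|Z_i\|\ge1$, we have $V_i=(u,\omega)$ with $u=1/\|Z_i\|$ and $\omega\in\mathbb S^{d-2}$.

Fix $\eta\in(0,1/2]$ and a real even Schwartz function $K$ with $\varphi_K=1$ on $[-1+\eta,1-\eta]$ and $\varphi_K=0$ outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$.

The estimator uses finitely many *windows*. Window $j$ consists of a bandwidth $h_j\in(0,1]$, a tolerance $\epsilon_j>0$, a probability measure $\rho_j$, and a number $m_j>0$ such that $\mathrm{Law}(V_1)\ge(m_j/n)\rho_j$. It defines the seminorm
$$\|\delta\|_{(j)}=\int\|K_{h_j}*\delta^v\|_1\,d\rho_j(v).$$
Call the window *active* if $\epsilon_j<1$.

For each active window, take an $\epsilon_j$-net of $\mathcal P_1$ in this seminorm, of minimal size $\mathcal N_j$. Let $\Psi_j$ consist of the constant $1$ and the functions
$$\psi(v,\cdot)=K_{h_j}*\operatorname{sign}\{K_{h_j}*(\nu-\nu')^v\},\qquad \nu,\nu'\text{ in the net}.$$
Write $\bar\psi(b)=\int\psi(v,\langle b,v\rangle)\,d\rho_j(v)$.

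The design density is unknown, so we select a subsample that imitates $\rho_j$. Let $I_j$ minimize
$$\mathrm{imb}_j(I)=\max_{\psi\in\Psi_j}\sup_{\|b\|\le1}\Big|\frac1{m_j}\sum_{i\in I}\psi(V_i,\langle b,V_i\rangle)-\bar\psi(b)\Big|$$
over $I\subset\{i:V_i\in\operatorname{supp}\rho_j\}$. This step does not use the outcomes. The objective functional is
$$\mathcal F(\nu)=\max_{j\text{ active}}\ \max_{\psi\in\Psi_j}\frac1{\epsilon_j}\Big|\frac1{m_j}\sum_{i\in I_j}\psi(V_i,\tilde Y_i)-\int\bar\psi\,d\nu\Big|.$$
The estimator $\hat\mu$ is the first element of a fixed weakly dense sequence in $\mathcal P_1$ with $\mathcal F(\hat\mu)\le\inf\mathcal F+1$.

**Proposition 2.1.** *Suppose that the active windows satisfy*
$$\log\mathcal N_j+\log\frac e{h_j\epsilon_j}\le C_1m_j\epsilon_j^2,\qquad\sum_{j\ \mathrm{active}}e^{-m_j\epsilon_j^2}\le C_1.\tag{2.1}$$
*Let $\Xi=1+\max_j\|\hat\mu-\mu_\beta\|_{(j)}/\epsilon_j$, with the maximum over all windows. Then $\mathbb E\,\Xi\le C(C_1,d,K)$.*

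## 3 Theory

### 3.1 Assumptions

Throughout, the data are independent copies from (1.1), and $\mu_\beta\in\mathcal P_R$ for a known $R$. A *tail profile* is a function $Q\in C^1[0,\infty)$ with $Q(0)=0$ whose local exponent $\kappa(r)=rQ'(r)$ is strictly increasing. Write $\kappa_\infty\in(0,\infty]$ for its limit. Examples are $\kappa\log(1+r)$ with $\kappa$ constant, $\log^2(1+r)$, $r$, and $r^2/2$.

**Assumption 3.1.** *$Z$ has a density with $f_Z(z)\le C_0e^{-Q(\|z\|)}$ for all $z$.*

**Assumption 3.2.** *$Z$ has a density with $f_Z(z)\ge c_0e^{-Q(\|z\|)}$ for all $z$, where $c_0>0$.*

The first assumption is used for lower bounds and the second for upper bounds. With $Q(r)=\kappa\log(1+r)$, Assumption 3.2 is the tail condition of LYH.

### 3.2 Estimation

Suppose $\kappa_\infty>d$. For large real $n$, let $T_n$ be the largest solution of $Q(T)=\log(nT^{d-2})$, and put
$$L_n=Q(T_n)-Q(T_n/2),\qquad r_{n,p}=\frac1{T_n^{1+1/p}L_n}.$$
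For a given design, the minimax risk is $\mathcal R_{n,p}=\inf_{\tilde\mu}\sup_{\mu_\beta\in\mathcal P_R}\mathbb E\,SW_p(\tilde\mu,\mu_\beta)$.

**Theorem 3.1.** *Fix $p\ge1$ and a tail profile $Q$. The following hold for all large $n$.*

*(i) Under Assumption 3.1 with $\kappa_\infty>d$, we have $\mathcal R_{n,p}\ge c\,r_{n,p}$.*

*(ii) Let Assumption 3.2 hold, with $\kappa_\infty>2p+2$ if $d=2$ and $\kappa_\infty>d+4p+2$ if $d\ge3$. There are windows, depending on the design only through $(Q,c_0)$, for which*
$$\sup_{\mu_\beta\in\mathcal P_R}\mathbb E\,SW_p(\hat\mu,\mu_\beta)\le C\,r_{n',p},\qquad n'=\begin{cases}n,&d=2,\\ n/\log n,&d\ge3.\end{cases}$$

The rate has a simple reading. Directions with $|v_1|\lesssim1/T_n$ are observed too rarely, and they have measure of order $1/T_n$. Analytic continuation from the other directions recovers them at resolution $1/(T_nL_n)$, which is finer than the width of the gap by the factor $L_n$.

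**Corollary 3.1.**

*(i) Let $d=2$ and $f_Z(z)\asymp(1+|z|)^{-\kappa}$. Then $\mathcal R_{n,2}\asymp n^{-3/(2\kappa)}$ if $\kappa>6$, and $\mathcal R_{n,2}=n^{-1/4+o(1)}$ if $1<\kappa\le6$.*

*(ii) Let $d\ge3$ and $f_Z(z)\asymp(1+\|z\|)^{-\kappa}$ with $\kappa>d+10$. Then*
$$n^{-\frac3{2(\kappa-d+2)}}\lesssim\mathcal R_{n,2}\lesssim\Big(\frac{\log n}n\Big)^{\frac3{2(\kappa-d+2)}}.$$

*(iii) Let $d\ge2$ and $e^{-a\|z\|^\gamma}\lesssim f_Z(z)\lesssim e^{-a'\|z\|^\gamma}$ for some $a,a',\gamma>0$. Then $\mathcal R_{n,2}\asymp(\log n)^{-1-3/(2\gamma)}$. In particular, $\mathcal R_{n,2}\asymp(\log n)^{-7/4}$ for every nondegenerate Gaussian design.*

**Remark 3.1.** We do not determine the exponent when $d\ge3$ and $\kappa\le d+10$. Assumption 3.2 survives an increase of $\kappa$, so Theorem 3.1 still gives the upper bound $n^{-1/8+o(1)}$ there, which improves on (1.2). Our estimator shows what is statistically attainable and is not computationally efficient. We make no claim about the exact risk of the estimator of LYH.

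## 4 Application to causal inference

Following Heckman et al. (1997) and Section 6 of LYH, consider
$$Y=A+BZ+\langle\Gamma,U\rangle.\tag{4.1}$$
Here $Z\in\mathbb R$ is a randomized dose, $U$ is a vector of observed pretreatment covariates, and $B$ is the individual effect of a unit dose.

**Assumption 4.1.** *The variables $Z$, $U$ and $\beta=(A,B,\Gamma)$ are independent, and $\|\beta\|\le R$. The law of $U$ is fixed and has $0$ in its support.*

The case $U=0$ is allowed. Let $\mu_B$ be the law of $B$ and put $\mathcal R^B_{n,p}=\inf_{\tilde\mu}\sup_{\mu_\beta\in\mathcal P_R}\mathbb E\,W_p(\tilde\mu,\mu_B)$. In this section, Assumptions 3.1 and 3.2 and the numbers $T_n,L_n$ refer to the dose, with $d=2$.

**Theorem 4.1.** *Under Assumptions 3.1, 3.2 and 4.1 with $\kappa_\infty>2p$, we have $\mathcal R^B_{n,p}\asymp1/(T_nL_n)$. In particular, the rate is $n^{-1/\kappa}$ if $f_Z(z)\asymp(1+|z|)^{-\kappa}$ with $\kappa>2p$.*

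For light tails the constant can be identified. Define
$$\bar Q(T)=\frac2\pi\int_0^{\pi/2}Q(T\sin\phi)\,d\phi,\qquad\Lambda(\lambda)=\sup_{T>0}T\{\lambda-\bar Q(T)\}.$$

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $Q$ be a tail profile with $\kappa(r)/\log r\to\infty$.*

*(i) Under Assumption 3.1, $\liminf_n\Lambda(\log n)\,\mathcal R^B_{n,1}\ge\pi R$.*

*(ii) Under Assumption 3.2, $\limsup_n\Lambda(\log n)\,\mathcal R^B_{n,1}\le\pi R$.*

**Corollary 4.1.** *Let Assumption 4.1 hold. If the dose is normal with variance $\varsigma^2>0$, then*
$$\mathcal R^B_{n,1}\sim\frac{\pi R}{4\varsigma}\Big(\frac3{\log n}\Big)^{3/2}.$$
*If the dose has density $\frac12e^{-|z|}$, then $\mathcal R^B_{n,1}\sim8R/(\log n)^2$.*

**Remark 4.1.** For a standard normal dose, our estimators use only observations with $|Z_i|\le\sqrt{(4/3)\log n}$. They discard the $n^{1/3+o(1)}$ most extreme doses. These are the nearest neighbors of the direction that isolates $B$, and to first order they are not needed.

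## Appendix A Proofs

Throughout, $n$ is large. Suppose $\kappa_\infty>d$. Then $T_n\to\infty$, $T_n^2\le Cn$, and $1\le L_n\le C\log n$. Since $Q(r)-Q(r/2)$ increases in $r$,
$$Q(T_n)-Q(r)\le L_n\log_2(2T_n/r),\qquad0<r\le T_n.\tag{A.1}$$
Under Assumption 3.1 we also have $\mathbb E\|Z\|<\infty$ and, for large $r$,
$$\mathbb P(\|Z\|>r)\le Cr^{d-1}e^{-Q(r)}.\tag{A.2}$$

### A.1 Proofs of results concerning estimation

**Proof of Proposition 2.1.**

**Step 1.** Inactive windows contribute at most $2\|K\|_1$ to $\Xi$. Fix an active window and drop its index. Let $\nu,\nu'$ be net points within $\epsilon$ of $\hat\mu,\mu_\beta$, and let $\psi$ be their test function. Then $\int\bar\psi\,d(\nu-\nu')=\|\nu-\nu'\|$, while $|\int\bar\psi\,d\delta|\le\|\delta\|$ for every $\delta$. Hence
$$\|\hat\mu-\mu_\beta\|\le4\epsilon+\int\bar\psi\,d(\hat\mu-\mu_\beta)\le\epsilon\{5+2\mathcal F(\mu_\beta)\}.$$
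It remains to bound $\mathbb E\mathcal F(\mu_\beta)$.

**Step 2.** On an enlarged probability space, put each $i$ in a set $I^\circ$ independently with probability $(m/n)\,d\rho/d\mathrm{Law}(V_1)$, evaluated at $V_i$. The statistic $m^{-1}\sum_{i\in I^\circ}\psi(V_i,\langle b,V_i\rangle)$ has mean $\bar\psi(b)$, variance at most $C/m$, and summands bounded by $C/m$. For $x\ge1$, Bernstein's inequality bounds the probability of a deviation above $x\epsilon$ by $2e^{-cxm\epsilon^2}$.

Take a union bound over $\Psi$ and over an $h\epsilon$-net of the unit ball. On the resulting event, the function $\psi=1$ gives $|I^\circ|\le2xm$. Every $\psi(v,\cdot)$ is $C/h$-Lipschitz, so $\mathrm{imb}(I^\circ)\le Cx\epsilon$. The selected set $I$ therefore has $\mathrm{imb}(I)\le Cx\epsilon$, and in turn $|I|\le Cxm$.

**Step 3.** Given the design, the $\beta_i$ are independent with law $\mu_\beta$. The conditional mean of $m^{-1}\sum_{i\in I}\psi(V_i,\tilde Y_i)$ is within $\mathrm{imb}(I)$ of $\int\bar\psi\,d\mu_\beta$. When $|I|\le Cxm$, Hoeffding's inequality bounds the probability of a further deviation $x\epsilon$ by $2e^{-cxm\epsilon^2}$. By (2.1), for all large $x$,
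$$\mathbb P\{\mathcal F(\mu_\beta)>Cx\}\le C\sum_{j\text{ active}}e^{(C-cx)m_j\epsilon_j^2}\le Ce^{-c'x},$$
where we used $m_j\epsilon_j^2\ge1/C_1$. Integrating in $x$ finishes the proof. ∎

**Proof of Theorem 3.1(i).** By scaling take $R=2$. We use laws carried by the first two coordinates $(a,b)$. Write $T=T_n$ and $L=L_n$, and set
$$\ell=\lceil L/\log2\rceil+1,\qquad N=\lceil M\ell T\rceil,$$
where the constant $M\ge6$ is chosen below.

**Step 1 (the intercept).** Let $S$ be the density of a sum of $\ell$ independent uniform variables on $[-1/\ell,1/\ell]$. It is even and unimodal, with support $[-1,1]$. Let $w$ be the probability density proportional to $S(a)\operatorname{sinc}^4(\ell a)$. The normalizing integral is at least $c\int_{|a|\le1/\ell}S\ge c/\ell$.

Reweighting by a nonincreasing function of $|a|$ cannot increase the mean of $|a|$, so $\int|a|w(a)\,da\le C/\ell$. Also $|\varphi_S(y)|\le(\ell/|y|)^\ell$, and $\operatorname{sinc}^4(\ell\,\cdot)$ is the characteristic function of a law on $[-4\ell,4\ell]$. Thus $|\varphi_w(y)|\le C\ell(2\ell/|y|)^\ell$ for $|y|\ge8\ell$. Altogether,
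$$\varphi_w(y)\ge\tfrac12\quad(|y|\le c\ell),\qquad|\varphi_w(y)|\le\min\{1,C(8\ell/|y|)^\ell\}.\tag{A.3}$$

**Step 2 (the slope).** Let $\chi$ be the density of a sum of independent variables, one uniform on $[-\frac12,\frac12]$ and $N$ uniform on $[-\frac1{2N},\frac1{2N}]$. Then $0\le\chi\le1$ and $|\varphi_\chi(y)|\le(2N/|y|)^N$. Moreover $\int\chi g=\int_0^1g$ for every bounded $1$-periodic $g$. For $\xi\in\{\pm1\}^N$ put
$$g_\xi(b)=\cos(4\pi Nb)\sum_{k=1}^N\xi_kF(b-k/N),\qquad F(b)=\Big(\frac{\sin\pi Nb}{N\sin\pi b}\Big)^2.$$
These translates of the Fejér kernel sum to one. Hence $|g_\xi|\le1$, $g_\xi(k/N)=\xi_k$, and $g_\xi$ contains only frequencies $2\pi j$ with $N<|j|<3N$.

Let $\mu_\xi$ be the equal mixture of the uniform law on the disc of radius $2$ and the probability density $w(a)\chi(b)\{1+g_\xi(b)\}$. By the Varshamov–Gilbert bound, we can keep $2^{N/8}$ vectors $\xi$ that differ pairwise in at least $N/8$ places.

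For two of them, write $g=g_\xi-g_{\xi'}=\sum_jg_je^{2\pi ij\cdot}$. Quadrature at $6N$ equispaced points is exact for $g^2$, so $\sum_j|g_j|^2\ge1/12$. For $|u|\le c\ell/N$, (A.3) gives
$$\int g(ua+b)\,d(\mu_\xi-\mu_{\xi'})=\frac12\sum_j|g_j|^2\varphi_w(2\pi ju)\ge\frac1{48}.$$
Since $g$ is $12\pi N$-Lipschitz and $W_p\ge W_1$,
$$W_p(\mu_\xi^{(u,1)},\mu_{\xi'}^{(u,1)})\ge c/N,\qquad|u|\le c\ell/N.\tag{A.4}$$
The unit vectors with $|v_2|\ge1/2$ and $|v_1|\le c\ell/(2N)$ have $\sigma$-measure of order $\ell/N$. Therefore
$$SW_p(\mu_\xi,\mu_{\xi'})\ge cN^{-1}(\ell/N)^{1/p}\ge c_M\,r_{n,p}.$$

**Step 3 (information).** Let $z$ be the first coordinate of $Z$. By Lemma A.4, the Kullback–Leibler divergence between the two conditional laws of $Y$ is at most
$$C(1+|z|)\int|\varphi_w(y)|^2|\varphi_{\chi g}(yz)|^2dy.$$
On $|yz|\le\pi N$ we have $|\varphi_{\chi g}(yz)|\le CN(2/\pi)^N$. This region contributes at most $C(1+|z|)\ell N^2(2/\pi)^{2N}$. Its expectation is $o(1/n)$, because (A.1) gives $\log n\le Q(T)=O(L\log T)=o(N)$.

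By (A.3) and Plancherel's identity, the region $|yz|>\pi N$ contributes at most
$$C\frac{1+|z|}{|z|}\min\Big\{1,\Big(\frac{|z|}{2T}\Big)^{2\ell}\Big\}\le C\min\Big\{1,\Big(\frac{\|Z\|}{2T}\Big)^{\ell}\Big\}.$$
By (A.1), $(r/2T)^\ell e^{-Q(r)}\le e^{-Q(T)}$ for $r\le T$. Together with (A.2), this bounds the expectation by $CT^{d-1}e^{-Q(T)}=CT/n$.

The divergence between the two samples is thus at most $CT\le CN/M$, with $C$ independent of $M$. For large $M$ this is a small fraction of $\log2^{N/8}$. Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof. ∎

**Proof of Theorem 3.1(ii).** Take $R=1$, $\eta=1/2$, $T=T_{n'}$ and $L=L_{n'}$. Put $s_2=1/2$, and $s_d=1/4$ for $d\ge3$. The condition on $\kappa_\infty$ allows us to choose
$$0<q<\kappa_\infty-d+2,\qquad0<s'<s<s_d,\qquad qs'>p+1.$$
Let $A_0$ be the constant of Lemma A.3(ii) for the exponent $s'/s$. Let $D_h$ be as in that lemma, with $\delta=\hat\mu-\mu_\beta$.

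**Step 1 (windows).** Choose $\theta_0\in\mathbb D\cap[2/T,4/T)$. For $\theta\in\mathbb D\cap[\theta_0,1/2]$, let $\rho_\theta$ be uniform on $[\theta,2\theta]\times\mathbb S^{d-2}$. Let $\rho_1$ be uniform on $\{(1,z):\|z\|\le1\}$. By polar coordinates and Assumption 3.2, we may take $m_\theta=cn\theta^{1-d}e^{-Q(1/\theta)}$.

Use one window for each such $\theta$ and each $h\in\mathbb D\cap[1/n,A_0\theta]$, with tolerance
$$\epsilon_{\theta,h}=\Big(\frac{n\theta}{n'm_\theta h^2}\Big)^s,\qquad\text{so that}\qquad m_\theta\epsilon_{\theta,h}^2=\frac n{n'}\,\frac\theta{h^2}\,\epsilon_{\theta,h}^{2-1/s}.$$
If $d=2$, then $2-1/s<0$, and Lemma A.2(ii) gives the first part of (2.1). If $d\ge3$, then $2-1/s<-2$ and $\log\{e/(h\epsilon_{\theta,h})\}\le C\log n$, so Lemma A.2(i) gives it. The second part holds because the dyadic sum $\sum_h\sum_{\theta\ge h/A_0}e^{-\theta/h^2}$ is bounded. Hence $\mathbb E\,\Xi\le C$.

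The function $r^{q+d-2}e^{-Q(r)}$ is eventually decreasing. Comparing its values at $1/\theta$ and $T/2$ gives $(n'/n)m_\theta\theta\ge ce^L(T\theta)^q$. Therefore
$$\epsilon_{\theta,h}\le C(\theta/h)^{2s}e^{-sL}(T\theta)^{-qs}.\tag{A.5}$$
The same monotonicity gives $T^q\le Cn$.

**Step 2 (decomposition).** Up to sign and a factor in $[1,\sqrt2]$, each direction has the form $(1,z)$ with $\|z\|\le1$, or $(u,\omega)$ with $0\le u\le1$. In these coordinates $\sigma$ has a bounded density. Put $\theta_h=\max(\theta_0,h/A_0)$. Lemma A.1 gives, with all sums over $\mathbb D$,
$$SW_p^p(\hat\mu,\mu_\beta)\le Cn^{-p}+C\sum_{h\ge1/n}h^p\Big\{\theta_h\sup_{|u|\le\theta_h}D_h(u)+\Xi\sum_{\theta\ge\theta_h}\theta\,\epsilon_{\theta,h}\Big\}.$$
By (A.5) and $p>2s$, the terms involving $\epsilon_{\theta,h}$ sum to at most
$$C\Xi e^{-sL}\sum_{\theta\ge\theta_0}\theta^{p+1}(T\theta)^{-qs}\le C\Xi e^{-sL}T^{-p-1}.$$

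**Step 3 (rarely observed directions).** The windows of bandwidth $h$ cover $u\in[\theta_h,A_0\theta_h]$. Lemma A.3(ii) and (A.5) yield
$$\sup_{|u|\le\theta_h}D_h(u)\le C\Xi\,e^{3\theta_h/h-s'L}(T\theta_h)^{-qs'}.$$
We claim that, for $k\in\{0,1\}$ with $qs'>p+k$,
$$\sum_{h\ge1/n}h^p\theta_h^k\sup_{|u|\le\theta_h}D_h(u)\le C\Xi\,T^{-p-k}L^{-p}.\tag{A.6}$$
For $h>A_0\theta_0$ we have $\theta_h=h/A_0$, and the geometric sum is at most $C\Xi e^{-s'L}T^{-p-k}$. For $6\theta_0/(s'L)\le h\le A_0\theta_0$, the supremum is at most $C\Xi e^{-s'L/2}$, and the sum is at most $C\Xi e^{-s'L/2}T^{-p-k}$. For the remaining $h$, the bound $D_h\le2\|K\|_1$ gives $C\theta_0^k(\theta_0/L)^p$. Since $e^{-cL}\le CL^{-p}$, the claim follows.

Finally, $q>2(p+k)$ implies $n^{-p}\le CT^{-p-k}L^{-p}$. Taking $k=1$ gives $\mathbb E\,SW_p^p\le Cr_{n',p}^p$, and Jensen's inequality concludes. ∎

**Proof of Corollary 3.1.** For $Q(r)=\kappa\log(1+r)$ with $\kappa>d$, we have $T_n\asymp n^{1/(\kappa-d+2)}$ and $L_n\asymp1$. For (iii), use $Q(r)=ar^\gamma$ if $\gamma\ge1$ and $Q(r)=a\{(1+r)^\gamma-1\}$ otherwise, and likewise with $a'$. Then $T_n\asymp(\log n)^{1/\gamma}$ and $L_n\asymp\log n$. Theorem 3.1 now covers everything except $d=2$, $\kappa\le6$.

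In that case Assumption 3.2 holds with every exponent larger than $6$, which gives the upper bound. For the lower bound, take the usual two laws on $\{0,Re_1\}$ that give mass $\frac12\pm cn^{-1/2}$ to $0$. Their $SW_2$ distance is of order $n^{-1/4}$. For small $c$, the total variation distance between the samples is at most $1/2$, even if the $\beta_i$ are observed. ∎

### A.2 Proofs of results concerning causal inference

We first reduce (4.1) to (1.1) with $d=2$. For lower bounds, set $\Gamma=0$. For upper bounds, keep the units with $\|U_i\|\le\eta$. They follow (1.1) with coefficient $(A+\langle\Gamma,U\rangle,B)$, which is independent of $Z$, has norm at most $(1+\eta)R$, and has second marginal $\mu_B$. At least $cn$ units remain, except with exponentially small probability.

This loss of data is harmless. We have $T_{cn}\asymp T_n$ and $L_{cn}\ge\max(1,L_n+\log c)$. In Theorem 4.2, Lemma A.5(iii) gives $\Lambda(\log cn)\sim\Lambda(\log n)$, and $\eta$ tends to zero at the end.

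**Proof of Theorem 4.1.** For the lower bound, repeat the proof of Theorem 3.1(i), using (A.4) at $u=0$. For the upper bound, use the windows of Theorem 3.1(ii), now requiring only $qs'>p$. Lemma A.1 gives
$$W_p^p(\hat\mu^{e_2},\mu_B)\le Cn^{-p}+C\sum_{h\in\mathbb D,\,h\ge1/n}h^pD_h(0).$$
Now apply (A.6) with $k=0$. ∎

**Proof of Theorem 4.2(i).** Take $R=1$, write $\Lambda=\Lambda(\log n)$, and let $\tau$ be as in Lemma A.5. Fix $\eta\in(0,1/4)$. Fix $\alpha$ so large that $\alpha'=\operatorname{arccosh}(e^\alpha)\le(1+\eta)\alpha$. Let $J$ be the least integer with $\lambda^+:=2\alpha J\ge\log n+3\log\Lambda$, and put
$$t_0=\frac{(1+\eta)\Lambda(\lambda^++2\alpha)}{2(1-3\eta)},\qquad t=\frac{t_0}{1-\eta}.$$
By Lemma A.5(iii), $\Lambda(\lambda^++2\alpha)\sim\Lambda$ and $t/\log n\to\infty$.

**Step 1 (the intercept).** We use the Dolph–Chebyshev window of van der Maas (1954). For $\ell>0$,
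$$\cosh\sqrt{\alpha'^2-\ell^2y^2}=\tfrac12\operatorname{tr}\exp\begin{pmatrix}i\ell y&\alpha'\\ \alpha'&-i\ell y\end{pmatrix}.$$
By the Lie product formula, this is a pointwise limit of nonnegative combinations of $e^{iyx}$ with $|x|\le\ell$. After division by $e^\alpha$, it is therefore the characteristic function of a law on $[-\ell,\ell]$.

Let $w$ be the convolution of the uniform law on $[-\eta,\eta]$ with $J$ such laws, of half-widths $\ell_j=\alpha'\tau(2\alpha j)/t_0$. By Lemma A.5(i),
$$\sum_{j=1}^J\ell_j\le\frac{1+\eta}{2t_0}\int_0^{\lambda^++2\alpha}\tau=1-3\eta.$$

Convexity gives $\log\cosh(\alpha'x)\le\alpha x$ on $[0,1]$. So for $|y|\ge t_0/|z|$, the $j$th characteristic function has modulus at most
$$\exp\big[-\alpha+\alpha\{1-\tau(2\alpha j)^2/z^2\}_+^{1/2}\big].$$
Multiply these bounds and compare the resulting sum with the integral in Lemma A.5(ii). This gives
$$|\varphi_w(y)|^2\le\operatorname{sinc}^2(\eta y)\,e^{Q(|z|)-\lambda^+}\qquad\text{whenever }|yz|\ge t_0.\tag{A.7}$$

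**Step 2 (the slope).** We use the parity pair of Cholaquidis (2026). Let $M=\lfloor\eta t/\pi\rfloor$ and let $S$ be binomial$(M,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $\pi S/t$ given that $S$ is even and odd, respectively. They live on $[0,\eta]$, and $W_1(\nu_0,\nu_1)\ge\pi/t$. For $|y|\le t_0$,
$$|\varphi_{\nu_0}(y)-\varphi_{\nu_1}(y)|=2\Big|\sin\frac{\pi y}{2t}\Big|^M\le2\cos^M(\pi\eta/2)\le n^{-2}.\tag{A.8}$$

**Step 3 (testing).** The laws $w\otimes\nu_i$ live in the disc of radius $1-\eta$. Mix each with the uniform law on the unit disc, giving the latter weight $\eta$. By Lemma A.4, (A.7) and (A.8), the divergence between the conditional laws of $Y$ given $Z=z$ is at most
$$C(1+|z|)\{n^{-4}+e^{Q(|z|)-\lambda^+}\}.$$
Define $x$ by $Q(x)=\lambda^+$. Then
$$\Lambda(\lambda^+)\ge x\{Q(x)-\bar Q(x)\}\ge x\{Q(x)-Q(x/2)\}/3\ge x,$$
so $x\le2\Lambda$. Use the divergence bound on $|z|\le x$ and (A.2) on $|z|>x$. The squared Hellinger distance for one observation is then at most $Cn^{-4}+Cx^2e^{-\lambda^+}=o(1/n)$.

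The total variation distance between the two samples thus tends to zero. The slope marginals are at least $(1-\eta)\pi/t$ apart in $W_1$. By the triangle inequality, every estimator has risk at least $(1-o(1))(1-\eta)\pi/(2t)$ under one of the two laws. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 4.2(ii).** Take $R=1$, and put
$$\Lambda=\Lambda(\log n),\qquad T=\tau(\log n),\qquad h=\frac2{(1-\eta)\Lambda}.$$
Lemma A.5 gives $Q(T)\le\log n=o(\Lambda)$, $T\le\Lambda$, and $\log\Lambda=o(\Lambda/T)$.

**Step 1 (windows).** For integers $\lceil Q(2)\rceil\le j\le\lceil Q(T)\rceil$, let $E_j=\{u\in[1/T,1]:Q(1/u)\le j\}$. This interval contains $[1/2,1]$. Let $\rho_j$ be uniform on $E_j\times\{\pm1\}$, and take
$$m_j=c_0ne^{-j},\qquad h_j=h,\qquad\epsilon_j=\Lambda^3m_j^{-1/2}.$$
Lemma A.2(ii) gives $\log\mathcal N_j\le C\Lambda^2\log^3n\le C\Lambda^5$, so (2.1) holds.

Put $G(x)=\sqrt n\,e^{-Q(x)/2}D_h(1/x)$, where $D_h$ is formed from $\hat\mu-\mu_\beta$. On $[1/T,1]$ we have $e^{-Q(1/u)/2}\le C\sum_je^{-j/2}\mathbf 1_{E_j}(u)$. Hence
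$$\int_{1/T}^1G(1/u)\,du\le C\Xi\Lambda^4.\tag{A.9}$$

**Step 2 (extrapolation).** Let $\phi$ be uniform on $(0,\pi/2)$, and write $\mathbb E_\phi$ for averaging over it. Apply Lemma A.3(i) with $u_0=0$ and $a=1/T$. Since $T\{\log n-\bar Q(T)\}=\Lambda$,
$$\log D_h(0)\le\frac1{Th}-\frac{\log n-\bar Q(T)}2+\mathbb E_\phi\log G(T\sin\phi)=-\frac{\eta\Lambda}{2T}+\mathbb E_\phi\log G(T\sin\phi).$$
The angles with $T\sin\phi<1$ or $\phi>\pi/2-1/T$ have probability $O(1/T)$. As $G\le C\sqrt n$, they contribute at most $C(\log n)/T=o(\Lambda/T)$.

On the remaining angles, $u=1/(T\sin\phi)$ has density at most $CT^2$. Jensen's inequality for $\log(1+\cdot)$ and (A.9) bound their contribution by $\log(C\Xi\Lambda^6)$. Therefore
$$D_h(0)\le\Xi e^{-\eta\Lambda/(4T)}\le\Xi\Lambda^{-2}.$$

**Step 3 (optimal smoothing).** Let $t=(1-\eta)/h$ and $H=\mathbf 1_{[0,\infty)}$. We use the classical best $L^1$ approximation of the sign function (Vaaler, 1985): there is a real entire function of exponential type $t$, bounded on $\mathbb R$, at $L^1$ distance $\pi/t$ from it. Equivalently, there is a real $k$ with $\|k\|_1=\pi/(2t)$ such that $H-k$ has spectrum in $[-t,t]$.

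Let $F=H*\mu_B$, $\tilde F=(H-k)*\hat\mu^{e_2}$, and $\delta=\hat\mu^{e_2}-\mu_B$. Note that $\|K_h*\delta\|_1=D_h(0)$. Since $\varphi_{K_h}=1$ on $[-t,t]$,
$$\tilde F-F=H*K_h*\delta-k*K_h*\delta-k*\mu_B.$$
The first term is bounded pointwise by $D_h(0)$. Its $L^1$ norm outside $[-2,2]$ is $O(h^2)$, because $H*\delta$ is bounded and vanishes outside $[-1,1]$. Consequently,
$$\mathbb E\|\tilde F-F\|_1\le\frac\pi{2t}+O(\Lambda^{-2})=\frac\pi{(1-\eta)^2\Lambda}+O(\Lambda^{-2}).$$

Truncate the values of $\tilde F$ to $[0,1]$ and take its nondecreasing rearrangement on $[-1,1]$. Neither operation increases the $L^1[-1,1]$ distance to the nondecreasing function $F$ (Chernozhukov et al., 2009). The result defines a probability measure on $[-1,1]$, and that $L^1$ distance is its $W_1$ distance to $\mu_B$. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Corollary 4.1.** For $Q(r)=r^2/(2\varsigma^2)$ we have $\bar Q(T)=T^2/(4\varsigma^2)$. Hence $\tau(\lambda)=2\varsigma\sqrt{\lambda/3}$ and $\Lambda(\lambda)=4\varsigma(\lambda/3)^{3/2}$. If the mean is nonzero, apply the two parts of Theorem 4.2 with variances slightly above and slightly below $\varsigma^2$. For $Q(r)=r$ we have $\bar Q(T)=2T/\pi$ and $\Lambda(\lambda)=\pi\lambda^2/8$. ∎

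### A.3 Auxiliary lemmas

The first lemma is a smooth version of the dyadic bound used by Fournier and Guillin (2015).

**Lemma A.1.** *For probability measures $\mu,\nu$ on $[-2,2]$,*
$$W_p^p(\mu,\nu)\le C\sum_{h\in\mathbb D}h^p\|K_h*(\mu-\nu)\|_1.$$

*Proof.* Let $\zeta_0,\zeta_1,\dots$ be independent with a common smooth compactly supported density. Let $M_j$ be the density of $\sum_{i\ge j}2^{-i}\zeta_i$, and put $\delta=\mu-\nu$ and $\delta_j=M_j*\delta$.

Start from $S\sim\mu$ and follow the path $S_j=S+\sum_{i\ge j}2^{-i}\zeta_i$ for $j=J,J-1,\dots,0$. Do the same from $S'\sim\nu$. At each level, among the paths not yet paired, pair off the common part of the sub-probability laws of $S_j$ and $S_j'$.

Both populations evolve by the same convolution. By induction, the parts still unpaired after level $j$ have laws $(\delta_j)_+$ and $(\delta_j)_-$. A pair formed at level $j$ has $|S-S'|\le C2^{-j}$. Pair the remainder arbitrarily and let $J\to\infty$. This gives $W_p^p\le C\sum_j2^{-jp}\|\delta_j\|_1$.

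The support properties of $\varphi_K$ give
$$\delta_j=M_j*K_{2^{-j}}*\delta+\sum_{i\ge j}M_j*(K_{2^{-i-1}}-K_{2^{-i}})*K_{2^{-i-2}}*\delta.$$
All moments of $K_{1/2}-K$ vanish, and $M_j=2^jM_0(2^j\cdot)$ is smooth. By Taylor's formula, $\|M_j*(K_{2^{-i-1}}-K_{2^{-i}})\|_1\le C2^{-(p+1)(i-j)}$. Substitute and sum over $j\le i$. ∎

We use Bernstein's inequality $\|K_h^{(k)}\|_1\le h^{-k}\|K\|_1$ in the next two lemmas.

**Lemma A.2.** *Consider an active window $(h,\epsilon,\rho,m)$.*

*(i) $\log\mathcal N\le Ch^{-1}\epsilon^{-2}\log\{e/(h\epsilon)\}$.*

*(ii) If $d=2$ and $|v_1|\le2\theta$ on the support of $\rho$, then $\log\mathcal N\le C(1+\theta/h)h^{-1}\log^3(e/\epsilon)$.*

*Proof.* (i) This is Maurey's sampling argument. Let $\mu_k$ be the empirical measure of $k$ draws from $\mu\in\mathcal P_1$. By the Cauchy–Schwarz inequality with weight $1+x^2$,
$$\mathbb E\|K_h*(\mu_k-\mu)^v\|_1\le k^{-1/2}\int(K_h^2*\mu^v)^{1/2}\le C(kh)^{-1/2}.$$
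So some empirical measure with $k=\lceil Ch^{-1}\epsilon^{-2}\rceil$ atoms is within $\epsilon/2$ of $\mu$. Round its atoms to a $ch\epsilon$-net of the ball and count the possibilities.

(ii) Partition $[-1,1]^2$ into at most $C(1+\theta/h)/h$ rectangles with sides at most $h/\theta$ and $h$. In a rectangle with center $b_0$ we have $|\langle b-b_0,v\rangle|\le4h$. Expand $K_h(\cdot-\langle b,v\rangle)$ around $b_0$ to order $k=\lceil C\log(e/\epsilon)\rceil$. The $L^1$ remainder is at most $\|K\|_14^{k+1}/(k+1)!\le\epsilon/8$.

Thus all functions $(v,x)\mapsto K_h*\mu^v(x)$ lie within $\epsilon/8$ of a ball of bounded radius in one subspace of $L^1(\rho\otimes dx)$. Its dimension is at most $Ck^2(1+\theta/h)/h$. The volumetric covering bound finishes the proof. ∎

**Lemma A.3.** *Let $\delta$ be a difference of two laws in $\mathcal P_1$. Let $D_h(u)$ be the average of $\|K_h*\delta^{(u,\omega)}\|_1$ over $\omega\in\mathbb S^{d-2}$. Then $D_h$ is even and bounded by $2\|K\|_1$.*

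*(i) For $u_0\in\mathbb R$ and $a>0$,*
$$\log D_h(u_0)\le\frac ah+\frac1\pi\int_0^\pi\log D_h\Big(u_0+\frac a{\cos\phi}\Big)d\phi.$$

*(ii) For each $\gamma\in(0,1)$ there is a power of two $A_0\ge4$ such that, for all $\theta>0$,*
$$\sup_{|u|\le\theta}D_h(u)\le C_\gamma e^{2\theta/h}\Big(\frac1\theta\int_\theta^{A_0\theta}D_h\Big)^\gamma.$$

*Proof.* Evenness follows from that of $K$ on replacing $\omega$ by $-\omega$. The map
$$\Phi(u)=\Big[(\omega,x)\mapsto\int K_h(x-ub_1-\langle b_{2:d},\omega\rangle)\,d\delta(b)\Big]$$
has $L^1$ norm $D_h(u)$. By Taylor's formula it extends to an entire $L^1$-valued function with $\|\Phi(u)\|\le2\|K\|_1e^{|\operatorname{Im}u|/h}$. In particular, $\log\|\Phi\|$ is subharmonic.

On the unit disc put
$$u(\zeta)=u_0+\frac{2a\zeta}{1+\zeta^2},\qquad P(\zeta)=\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}=\frac{1-|\zeta|^4}{|1+\zeta^2|^2}.$$
Since $2|\operatorname{Im}\zeta|\le1+|\zeta|^2$, we have $|\operatorname{Im}u(\zeta)|\le aP(\zeta)$. So $\log\|\Phi(u(\zeta))\|-aP(\zeta)/h$ is subharmonic and bounded above. Now $P(0)=1$, $P$ vanishes on the unit circle away from $\pm i$, and $u(e^{i\phi})=u_0+a/\cos\phi$. The sub-mean inequality and Fatou's lemma give (i).

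For (ii), take $|u_0|\le\theta$ and $a=2\theta$. Choose a compact set $E\subset(0,\pi)\setminus\{\pi/2\}$ of measure $\gamma\pi$. On $E$, the injective map $\phi\mapsto u_0+a/\cos\phi$ has modulus in $[\theta,A_0\theta]$ and derivative at least $c\theta$. In (i), apply Jensen's inequality on $E$ and the bound $D_h\le2\|K\|_1$ off $E$. ∎

**Lemma A.4.** *Let $w$ be a bounded probability density, and let $w\otimes\nu_0$ and $w\otimes\nu_1$ be probability measures on the centered disc of radius $r<R$. Let $\mu_i$ mix $w\otimes\nu_i$ with the uniform law on the disc of radius $R$, the latter having weight $\eta>0$. Then*
$$\mathrm{KL}(\mu_0^{(1,z)},\mu_1^{(1,z)})\le C_{r,R,\eta}(1+|z|)\int|\varphi_w(y)|^2|\varphi_{\nu_0}(yz)-\varphi_{\nu_1}(yz)|^2dy.$$

*Proof.* The two projected densities differ only on $|x|\le r\sqrt{1+z^2}$. There, both are at least $c/(1+|z|)$. Bound the divergence by the $\chi^2$ divergence and apply Plancherel's identity. ∎

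**Lemma A.5.** *Let $Q$ be a tail profile and put $\bar\kappa(T)=T\bar Q'(T)$. The function $\bar Q+\bar\kappa$ increases continuously and strictly from $0$ to $\infty$. Let $\tau$ be its inverse.*

*(i) The supremum defining $\Lambda(\lambda)$ is attained at $\tau(\lambda)$, and $\Lambda(\lambda)=\int_0^\lambda\tau=\tau(\lambda)\bar\kappa(\tau(\lambda))$.*

*(ii) For $x>0$, $Q(x)=\int_0^\infty\{1-\tau(\lambda)^2/x^2\}_+^{1/2}d\lambda$.*

*(iii) Suppose $\kappa(r)/\log r\to\infty$. As $\lambda\to\infty$, we have $\lambda=o(\Lambda(\lambda))$, $\log\Lambda(\lambda)=o(\Lambda(\lambda)/\tau(\lambda))$, and $\Lambda(\lambda+O(\log\Lambda(\lambda)))\sim\Lambda(\lambda)$.*

*Proof.* The function $\bar\kappa$ is the arcsine average of $\kappa$, which gives the monotonicity. Since $(T\bar Q)'=\bar Q+\bar\kappa$, part (i) is Legendre duality.

By the layer cake formula, the integral in (ii) equals
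$$\int_0^{\pi/2}(\bar Q+\bar\kappa)(x\sin\phi)\sin\phi\,d\phi.$$
This expression is a continuous linear functional of $Q\in C^1[0,x]$. For $Q(r)=r^k$ it equals
$$x^k\,\frac{2(k+1)}\pi\int_0^{\pi/2}\sin^k\phi\,d\phi\int_0^{\pi/2}\sin^{k+1}\phi\,d\phi=x^k,$$
by Wallis' identity. Polynomials are dense in $C^1[0,x]$, so (ii) follows.

For (iii), $\tau\to\infty$ gives the first claim. Since $\bar\kappa(T)\ge\frac23\kappa(T/2)$,
$$\frac12(\log^2\Lambda)'=\frac{\tau\log\Lambda}{\Lambda}=\frac{\log\tau+\log\bar\kappa(\tau)}{\bar\kappa(\tau)}\longrightarrow0.$$
This is the second claim. It also shows that a shift of $\lambda$ by $O(\log\Lambda)=o(\lambda)$ changes $\log^2\Lambda$ by $o(\log\Lambda)$. Such a shift therefore changes $\log\Lambda$ by $o(1)$. ∎
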